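\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\load}{load}

\begin{document}
\title{Sum-To-One Hashing: Compressive Video at Polylogarithmic Cost per Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-pixel camera takes one measurement at a time, and the scene may change between any two of them. The STOne transform lets such data be viewed at once at Nyquist resolution, but leaves compressive recovery to an offline solver. We show that compressive recovery can itself keep pace with the camera. We construct random, non-adaptive $\pm1$ patterns on $N$ pixels, and a decoder that turns windows of up to $T$ measurements into space-time Haar coefficients using $O(\log^4(NT))$ operations per measurement. For any video and noise chosen independently of the patterns, the expected squared error is at most the noise energy, a negligible term, and a geometrically weighted sum of best approximation errors. The approximations may mix all spatial scales and all time scales above a polylogarithmic length, subject only to a budget per unit time. For noiseless moving cartoons with $\mathrm{polylog}\,N\le T\le N/8$, the mean squared error is $O(T^{-1/2})$. No method using $T$ non-adaptive linear measurements has a better rate, while every linear preview has worst-case error $\Omega(T^{-1/3})$. The results are asymptotic, with large constants.
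\end{abstract}

\section{Introduction}

A compressive camera delivers few numbers, but its usual decoder works on every pixel of every frame, many times over. For video this makes reconstruction far slower than acquisition. Goldstein, Xu, Kelly and Baraniuk \cite{STONE} answered with a compromise. Their sum-to-one (STOne) patterns give a linear, low-resolution preview in real time, and the same data can be enhanced later by minimizing total variation in space and time (3DTV). The user chooses between speed and resolution. Only the preview is analyzed, and only for a still scene.

We show that, in order of growth, this choice is unnecessary. Our decoder, like a preview, spends polylogarithmic time per measurement. Its output $\hat u$ obeys, for each fixed video $u$ and detector noise $e$,
$$\E\|\hat u-u\|^2\le C\sum_{n\ge1}4^{-n}\sigma(u,c/n^2)^2+\|e\|^2+\text{a negligible term}.$$
Here $\sigma(u,\rho)$ is the error of the best space-time Haar approximation whose cost per unit time never exceeds $\rho$ times the measurement rate. A coefficient costs $O(1)$ on large grids and along long edges, and $O(\log N)$ anywhere. This cost is spread over the lifetime of the coefficient. The approximation may therefore use long exposures for a detailed background and short ones for a fast object. The decoder is told none of this. The precise statement is Theorem \ref{thm:main}.

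For moving cartoon scenes the decoder attains the minimax rate, with no logarithmic loss, and is polynomially better than every linear preview. Under 3DTV bounds it is within a factor $O(\sqrt{\log N})$ of minimax. When few pixels change in front of an arbitrary background, it matches a full sensor array with a short exposure, given a window somewhat longer than $N$ measurements.

Two devices make this possible. The first is a linear form of the sum-to-one stencil, which lets a binary mirror array apply arbitrary signs to the Haar coefficients of the scene, up to a small error. The second is to vary these signs in time along Walsh functions. One data stream then acts as a hash table for every time scale at once, so the measurements need not be divided among frame rates.

\subsection{Structure of this Paper}
Section II reviews the camera and earlier work, and Section III defines the approximation model. The patterns are built in Section IV and their statistics are derived in Section V. Section VI presents the decoder and the main theorem. Applications and lower bounds follow in Section VII.

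\section{Background}

\subsection{Single-Pixel Measurement Streams}
A video is a sequence of images $u_t\in\reals^N$, where $N=4^J$ and $J\ge2$. At each \emph{tick} $t$, the camera \cite{SPC} displays a pattern $\phi_t\in\{\pm1\}^N$ and records
$$y_t=\la\phi_t,u_t\ra+e_t.$$
Each frame is thus measured exactly once. Throughout, $u$ and $e$ are arbitrary but fixed, and expectations refer to the patterns. Unmarked norms are Euclidean, and $x_S$ is the restriction of $x$ to a set $S$. We count arithmetic operations on reals and on words of logarithmic length.

\subsection{Previous Work on Compressive Video}
Park and Wakin \cite{PW} analyze the tradeoff between resolution and motion error in linear previews. CS-MUVI \cite{MUVI} uses previews to estimate motion for an offline solver. Real-time systems such as \cite{STONE,CPK} use linear reconstruction, and are subject to the lower bound in Theorem \ref{thm:rates}. Choosing the space-time resolution locally, after capture, was proposed for sensor arrays in \cite{Voxels}.

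Recovery guarantees for time-varying signals exist for block diagonal matrices \cite{EYRW} and for compressive multiplexers \cite{RN,CMUX,AR}. Their decoders operate on the full array of unknowns.

\subsection{Previous Work on Fast Decoding}
For a fixed vector, hashing \cite{CCF} leads to decoders that run in time nearly linear in the number of measurements \cite{GLPS,NS}. Tree models reduce that number \cite{BCDH,IP}. These methods require all measurements to see the same vector. Applying them frame by frame imposes one frame rate on the whole scene, and applying them to Haar coefficients gives patterns that are not binary.

We borrow several tools. Our search follows the top-down searches of Indyk and Price \cite{IP} and of Nakos and Song \cite{NS}; from the latter we take the balance between branching and repetition. Correcting a residual with fresh batches of growing size is the multilevel method of Krieg \cite{Krieg}, which refines one of Wasilkowski and Wo\'zniakowski. Pruning after each correction comes from CoSaMP \cite{NT}, and pruning by a price from \cite{CLG}. Walsh packet tables appear in \cite{CW}, and hashing by Walsh aliasing in \cite{SHV}.

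What remains is to combine three requirements: (1) binary patterns, (2) an error bound for scenes that change at every tick, adapting to all time scales, and (3) polylogarithmic work per measurement. We know of no earlier scheme that meets all three.

\section{A Space-Time Model for Video}

\subsection{Haar Coefficients}
A dyadic square $Q$ of level $j$ has $4^{J-j}$ pixels. Let $\chi_Q$ be its indicator, scaled to unit norm. For $j<J$ there are three \emph{orientations} $o$, one for each way to split the four children of $Q$ into a positive and a negative pair. They give the wavelets
$$\psi_{Q,o}=\tfrac12(\chi_{Q_1}+\chi_{Q_2}-\chi_{Q_3}-\chi_{Q_4}).$$
With the constant image $\psi_0$, which we attach to the root square, they form an orthonormal basis $(\psi_\lambda)_{\lambda\in\Gamma}$. Write $\Psi f$ for the coefficients of an image $f$.

Fix a power of two $T_0$, the longest window of interest. Put
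$$\Lambda=\log_2(NT_0),\qquad L=5\Lambda,$$
and let $w$ be the least power of two exceeding $C_0\Lambda^4$, where $C_0$ is a large absolute constant. Time is cut into \emph{blocks} of $w$ ticks. A \emph{window} is any run of consecutive blocks whose total length $T\le T_0$ is a power of two.

A \emph{mode} is a temporal Haar function of the window that is constant on blocks; the constant function is included. We write $H_I$ for a mode, and use $I$ both for its label and for its support, on which $|H_I|=|I|^{-1/2}$. Each tick lies in at most $\Lambda$ modes, and $\sum_{I\ni t}|I|^{-1}\le2/w$. For a video $u$ put $u_I=\sum_tH_I(t)u_t$.

\subsection{The Cost of a Set of Coefficients}
Nearby wavelets are cheaper to locate than scattered ones. Let $\ell$ be a power of two. Two basis images, attached to squares of levels $j$ and $j'$, lie in the same \emph{$\ell$-cluster} if $\lfloor j/\ell\rfloor=\lfloor j'/\ell\rfloor=i$ and the squares have the same ancestor at level $\max\{0,(i-1)\ell\}$. This ancestor is the \emph{anchor}.

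Let $J'$ be the least power of two with $J'\ge J$. There is only one $J'$-cluster, and a $1$-cluster has at most $12$ elements. Each $\ell$-cluster lies in one $2\ell$-cluster, whose anchor is at most $2\ell$ levels above its own. Within that cluster it is specified by $4\ell+1$ bits: the parity of $i$ and the relative position of its anchor.

From now on $\ell$ ranges over $1,2,4,\dots,J'/2$. Put
$$\kappa_\ell=\min\{\ell^2,\ \ell\log_2J',\ \sqrt{\ell J}\}.$$
These weights increase from $\kappa_1=1$. Summing geometric series gives
\begin{equation}\label{kraft}
\sum_\ell\ell/\kappa_\ell\le7,\qquad\sum_\ell\kappa_\ell\le4J.
\end{equation}
If $S\subset\Gamma$ meets $\#_\ell(S)$ of the $\ell$-clusters, define
$$\cost(S)=\sum_\ell\kappa_\ell\,\#_\ell(S).$$
The cost is monotone and subadditive.

\begin{lemma}\label{lem:cost}
Every $S$ satisfies $|S|/12\le\cost(S)\le4J|S|$. If $S$ consists of the basis images attached to a rooted tree of squares, then:
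\begin{enumerate}
\item[(a)] $\cost(S)\le4J+k\log_2^2J'$ if the tree has $k$ squares.
\item[(b)] $\cost(S)\le4J+O(k)$ if the tree has depth at most $j_1$ and at most $k2^{(j-j_1)/2}$ squares at each level $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first claim follows from $\#_1(S)\ge|S|/12$, $\#_\ell(S)\le|S|$ and \eqref{kraft}. For a tree, only one $\ell$-cluster has $i=0$. Every other cluster that meets $S$ gives a path of $\ell$ tree squares descending from its anchor, and these paths are disjoint. Hence $\#_\ell(S)\le1+k/\ell$ in case (a). In case (b) the anchors of these clusters have level at most $j_1-\ell$, so $\#_\ell(S)\le1+4k2^{-\ell/2}$. Multiply by $\kappa_\ell$ and sum.
\end{IEEEproof}

\subsection{Load and Best Approximation}
A space-time support $S=(S_I)$ assigns a subset of $\Gamma$ to each mode. Let $P_S$ be the orthogonal projection onto the videos $H_I\otimes\psi_\lambda$ with $\lambda\in S_I$. Define
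$$\load(S)=\max_t\sum_{I\ni t}\frac{\cost(S_I)}{|I|},\qquad
\sigma(u,\rho)=\min_{\load(S)\le\rho}\|u-P_Su\|.$$
The load is the peak cost per tick. A support of load $\rho$ has at most $12\rho T$ elements. If $\bar u$ denotes the average of $u$ over each block, then $\|u-\bar u\|\le\sigma(u,\rho)$ for every $\rho$.

\section{Measurement Patterns: Sum-To-One Hashing}

\subsection{Binary Patterns with Prescribed Haar Signs}
We would like to display $\Psi^T\varepsilon$ for an arbitrary sign vector $\varepsilon$, but this pattern is not binary. A row of the STOne stencil has three equal signs and one opposite sign. Up to order it can be written $(\zeta,\zeta,\varepsilon,-\varepsilon)$, which is linear in an inherited sign and a free sign. This leads to a substitute for $\Psi$.

\begin{lemma}\label{lem:binary}
For each $M\ge1$ there are independent random linear maps $G_1,\dots,G_{3M}:\reals^N\to\reals^\Gamma$ with these properties.
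\begin{enumerate}
\item[(a)] $G_i^T\varepsilon\in\{\pm1\}^N$ for every $\varepsilon\in\{\pm1\}^\Gamma$.
\item[(b)] $G_i\psi_\lambda$ has at most four nonzero entries, computable in $O(J)$ operations.
\item[(c)] With $A=M^{-1}\sum_iG_i$, every image $f$ satisfies $\E\|G_if\|^2=\|f\|^2$ and $\E\|Af-\Psi f\|^2\le3\|f\|^2/M$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We make $M$ independent maps for each orientation $o$. For every square $Q$ of level below $J$, choose a child $Q^+$ from its positive pair and a child $Q^-$ from its negative pair, uniformly among the four possibilities. Choices are independent between levels and pairwise independent within a level.

Given $\varepsilon$, assign signs from the root down. The root receives $\zeta=\varepsilon_0$ for two of the orientations and $\zeta=-\varepsilon_0$ for the third. Set $\zeta(Q^\pm)=\pm\varepsilon_{Q,o}$, and let the other two children inherit $\zeta(Q)$. The signs of the pixels form a pattern $\phi$. It is linear in $\varepsilon$, and we define $G$ by $\phi=G^T\varepsilon$. This gives (a).

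The signs of the children of $Q$ sum to $2\zeta(Q)$. By induction from the pixels upward,
\begin{equation}\label{sto}
\la\phi,\chi_Q\ra=\zeta(Q)\quad\text{for every }Q.
\end{equation}
Each $\zeta(Q)$ is, up to sign, one coordinate of $\varepsilon$, found by climbing the tree. Since $\la\varepsilon,G\psi_\lambda\ra=\la\phi,\psi_\lambda\ra$, this gives (b).

A pixel in a square $Q$ of level $j$ receives the variable $\varepsilon_{Q,o}$ with probability $2^{-(J-j)}$, and with the sign that $\psi_{Q,o}$ has there. Thus row $(Q,o)$ of $G$ has mean $\psi_{Q,o}$. Likewise row $0$ has mean $\pm\psi_0$, and the remaining rows vanish. Summing over orientations gives $\E A=\Psi$.

Now let $\varepsilon$ be uniformly random. Exactly one child of $Q$ has sign $-\zeta(Q)$. Given all coarser levels, this odd child is uniform among the four, and the odd children on one level are pairwise independent. By \eqref{sto}, $\la\phi,\psi_{Q,o'}\ra$ is $-\zeta(Q)$ times the sign of $\psi_{Q,o'}$ on the odd child. The three sign patterns on the children have mean zero and are orthogonal. So all Haar coefficients of $\phi$ are uncorrelated signs, and
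$$\E\|Gf\|^2=\E\la\phi,f\ra^2=\|f\|^2.$$
Adding the variances of the $3M$ independent vectors $G_if/M$ completes (c).
\end{IEEEproof}

\subsection{Channels and Walsh Carriers}
For $h\in\mathbb{F}_2^{\log_2T_0}$ let $W_h(s)=(-1)^{h\cdot s}$, where $s$ is read in binary modulo $T_0$.

A \emph{channel} has an integer rate $q$ and a partition of $\Gamma$ into sets called \emph{keys}. Write $a_\lambda$ for the key containing $\lambda$. The channel draws four-wise independent uniform signs $\xi_\lambda$ and, independently, pairwise independent uniform frequencies $h(a)$, one per key. It takes $q$ \emph{samples} per block, numbered consecutively by $s$. Sample $s$ uses the signs
$$\varepsilon_\lambda(s)=\xi_\lambda W_{h(a_\lambda)}(s).$$
It occupies $3M$ ticks $t(s,i)$ of its block, at which the camera displays $G_i^T\varepsilon(s)$.

\subsection{Design of the Measurement Sequence}
Give each $\lambda$ an \emph{address} by concatenating the $4\ell+1$ bits that specify its $\ell$-cluster, for $\ell=J'/2,\dots,2,1$. Cut segment $\ell$ into at most $6\ell/\log_2(2\ell)$ pieces of at most $\log_2(2\ell)$ bits. Each piece is a \emph{step} of class $\ell$. The keys of a step are the sets of indices whose addresses agree through the end of that piece. Keys are refined from one step to the next, and a key of class $\ell$ is a union of $\ell$-clusters.

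There are $L$ \emph{stages}, which the decoder will read in the order $n=L,\dots,1$. Stage $n$ has share $p=n^{-2}$, its own maps $G_i$, and the following channels, in this order:
\begin{enumerate}
\item For each step, of class $\ell$ say, $100R\log_2(2\ell)$ channels with the keys of that step and rate $q_\ell=\lfloor\gamma pw/\kappa_\ell\rfloor$.
\item Two estimation channels with singleton keys and rate $q_1$.
\end{enumerate}
Here $M$ and $R$ are integer constants chosen later, and $\gamma=1/(12M(4200R+2))$. By \eqref{kraft}, a stage needs at most $pw/4$ positions in each block. All stages together need fewer than $w/2$. We assign the positions by one uniformly random injection, reused in every block. Unused ticks may display anything, for instance STOne patterns. The injection, the maps, and the signs and frequencies of the different channels are all independent.

A stage has $O(RJ)$ channels, and $\kappa_\ell\le J$. So for large $C_0$ every rate is at least the number of channels in the stage, and
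\begin{equation}\label{rate}
w/q_\ell\le2\kappa_\ell/(\gamma p).
\end{equation}
Only bounded independence is required of the random tables, so the whole sequence is described by polylogarithmically many bits.

\section{Statistical Analysis of a Channel}

Fix a window and a stage. Suppose that the earlier stages have produced an estimate $\hat u$ that is constant on blocks, and let $r=u-\hat u$. For one channel, the decoder forms the residual samples
$$Y(s)=\frac1M\sum_i\big(y_{t(s,i)}-\la\phi_{t(s,i)},\hat u_{t(s,i)}\ra\big)=\la\varepsilon(s),v(s)\ra+\eta(s),$$
where $v(s)=M^{-1}\sum_iG_ir_{t(s,i)}$ and $\eta(s)=M^{-1}\sum_ie_{t(s,i)}$. To read key $a$ in mode $I$, it computes
$$X_I(a)=\frac wq\sum_sH_I(s)W_{h(a)}(s)Y(s).$$
Here $H_I(s)$ is the value of $H_I$ on the block of $s$. Define
$$x_I=Ar_I,\qquad b_I=\frac wq\sum_sH_I(s)v(s)-x_I.$$
The vector $x_I$ is the target, and $b_I$ is a bias caused by motion within blocks. Neither depends on the signs or frequencies of the present stage. We split the reading into a \emph{signal} and an \emph{interference} $Z_I(a)$:
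\begin{equation}\label{split}
X_I(a)=\sum_{\lambda\in a}\xi_\lambda(x_{I,\lambda}+b_{I,\lambda})+Z_I(a).
\end{equation}
The interference is governed by the local residual power
$$\nu_I=\frac1{|I|}\sum_{t\in I}\omega(t),\qquad
\omega(t)=\frac6M\sum_i\big(\|G_ir_t\|^2+e_t^2\big).$$
By Lemma \ref{lem:binary}, $\E\sum_t\omega(t)=18(\E\|r\|^2+\|e\|^2)$.

The \emph{history} of a channel consists of everything in the earlier stages, the present maps $G_i$, and the positions, signs and frequencies of the earlier channels in its stage.

\begin{lemma}\label{lem:channel}
Let $\E'$ denote expectation given the history.
\begin{enumerate}
\item[(a)] $\E'Z_I(a)^2\le(w/q)\nu_I$ for every key $a$.
\item[(b)] If the keys are singletons and $d\in\reals^\Gamma$ is determined by the history, then
$\E'\big(\sum_\lambda d_\lambda\xi_\lambda Z_I(\lambda)\big)^2\le2(w/q)\nu_I\|d\|^2$.
\item[(c)] Unconditionally, $\E\sum_I\|b_I\|^2\le9\|u-\bar u\|^2/q$.
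\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $Z_I(a)=D_a+\sum_{\mu\notin a}\xi_\mu D_{a\mu}$, where
$$D_a=\frac wq\sum_sH_I(s)W_{h(a)}(s)\eta(s),\qquad
D_{a\mu}=\frac wq\sum_sH_I(s)W_{h(a)+h(a_\mu)}(s)v_\mu(s).$$
First fix the positions. Both frequencies in these formulas are uniform. The $q|I|/w$ samples in $I$ are distinct modulo $T_0$, so their Walsh values are uncorrelated. Averaging over signs and frequencies therefore bounds the mean of $Z_I(a)^2$ by $w/q$ times the average of $\|v(s)\|^2+\eta(s)^2$ over these samples.

By Cauchy--Schwarz,
$$\|v(s)\|^2+\eta(s)^2\le\frac3M\sum_i\big(\|G_ir_{t(s,i)}\|^2+e_{t(s,i)}^2\big).$$
Given the history, $t(s,i)$ is uniform on at least half of its block. So the right side has expectation at most the block average of $\omega$. This proves (a).

For (b), four-wise independence shows that the average over signs equals
$$\sum_\lambda d_\lambda^2D_\lambda^2+\sum_{\lambda<\mu}(d_\lambda D_{\lambda\mu}+d_\mu D_{\mu\lambda})^2
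\le2\sum_\lambda d_\lambda^2\Big(D_\lambda^2+\sum_{\mu\ne\lambda}D_{\lambda\mu}^2\Big).$$
The last bracket is the sign average of $Z_I(\lambda)^2$, so (a) applies.

For (c), let $m_{F,i}$ be the average of $u_t-\bar u_t$ over the $q$ ticks $t(s,i)$ in block $F$. Put $\Delta_F=M^{-1}\sum_iG_im_{F,i}$. Because $\hat u$ is constant on blocks, $b_I=\sum_FwH_I(F)\Delta_F$. Parseval's identity gives $\sum_I\|b_I\|^2=w\sum_F\|\Delta_F\|^2$. The $q$ ticks form a uniform subset of $F$, independent of $G_i$. Hence
$$\E\|\Delta_F\|^2\le\frac3M\sum_i\E\|m_{F,i}\|^2\le\frac9{qw}\sum_{t\in F}\|u_t-\bar u_t\|^2,$$
and (c) follows.
\end{IEEEproof}

Let $\beta_{I,\lambda}^2$ be the sum of $b_{I,\lambda}^2$ over all channels of the stage. Each rate is at least the number of channels, so
\begin{equation}\label{beta}
\E\sum_I\|\beta_I\|^2\le9\|u-\bar u\|^2.
\end{equation}

\section{Fast Methods for Compressive Recovery}

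Each stage locates the significant part of the residual, estimates it, and prunes the updated video. In the next two subsections we fix a mode, drop the subscript $I$, and condition on the earlier stages and the present maps $G_i$. Thus $x$ and $\nu$ are fixed.

\subsection{Locating the Coefficients}
Let $\theta\in(0,\frac12]$ be a small constant, and put $C_1=100\cdot2^{101}$. Algorithm \ref{alg:search} walks down the addresses and keeps a limited number of keys at each step. With budget $k\ge1$, it returns $O(k/\theta)$ indices.

\begin{algorithm}[H]
\caption{Search with Budget $k$}\label{alg:search}
\begin{algorithmic}[1]
\State Keep the single key $\Gamma$.
\For{each step in order, with class $\ell$ and $m=100R\log_2(2\ell)$ channels}
\State Take as candidates the keys of this step that lie in a kept key.
\State Score each candidate $a$ by the $(m/50)$th largest of its $m$ values $|X(a)|$.
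\State Keep the best $B_\ell=\lceil4C_1k/(\theta\kappa_\ell)\rceil$ candidates, or all if there are fewer.
\EndFor
\State \Return the union $\mathcal{L}_k$ of the kept keys.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
If $R$ is large enough in terms of $\theta$, then every fixed $S$ with $\cost(S)\le k$ satisfies
$$\E\|x_{S\setminus\mathcal{L}_k}\|^2\le2\theta\|x\|^2+5\E\|\beta\|^2+\frac{2C_1k\nu}{\gamma p}.$$
\end{lemma}
\begin{IEEEproof}
Assume $x\ne0$, and put
$$\tau_0=\frac{2C_1\nu}{\gamma p},\qquad\tau=\tau_0+\frac\theta k\big(\|x\|^2+\|\beta\|^2\big).$$
Consider a step of class $\ell$. Write $\alpha=\sqrt{\kappa_\ell\tau}$ and $\delta=2^{-m/100}=(2\ell)^{-R}$. Call a key $a$ \emph{strong} if $\|x_a\|\ge\alpha$ and $\|\beta_a\|\le\|x_a\|/2$. Call it \emph{weak} if $\|x_a\|^2+\|\beta_a\|^2\le\alpha^2/(2C_1)$. The keys of a step are disjoint, so at most $B_\ell/2$ of them fail to be weak.

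We first bound the interference. By Lemma \ref{lem:channel}(a) and \eqref{rate}, the event $|Z(a)|>0.1\sqrt{\kappa_\ell\tau_0}$ has probability at most $100/C_1$, given the history of the channel. Given the earlier steps, the probability that it occurs in at least $m/100$ channels is therefore at most
$$2^m(100/C_1)^{m/100}=\delta.$$

To treat the signals in \eqref{split}, condition on the earlier steps and on all positions. This fixes $\beta$ and $\alpha$, and makes the $m$ signals independent. Each has second moment $\|x_a+b_a\|^2$, and its fourth moment is at most three times the square of this.

For a weak key the second moment is at most $\alpha^2/C_1$. As above, the signal exceeds $0.1\alpha$ in magnitude in at least $m/100$ channels with probability at most $\delta$. For a strong key the second moment is at least $\alpha^2/4$. By the Paley--Zygmund inequality, each signal has magnitude at least $\alpha/\sqrt8>0.35\alpha$ with probability at least $1/12$. By Chernoff's bound, this happens in at least $m/24$ channels, except with probability $e^{-m/96}\le\delta$.

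Call a score \emph{high} if it exceeds $0.2\alpha$. Since $m/24-m/100>m/50$, a given key is strong without a high score with probability at most $2\delta$. A weak key has a high score only if its signal or its interference exceeds $0.1\alpha$ in at least $m/100$ channels. The candidates are determined by the earlier steps, and number at most $2\ell B_\ell$ because the widths never decrease. So the expected number of weak candidates with high scores is at most $4\ell B_\ell\delta$. With probability at least $1-8\ell\delta$ there are at most $B_\ell/2$ of them, and then every candidate with a high score is kept.

Now fix $\lambda$. The probability that all keys containing $\lambda$ are strong, and yet $\lambda\notin\mathcal{L}_k$, is at most
$$\sum_\ell6\ell\cdot10\ell\,(2\ell)^{-R}\le\theta$$
for large $R$. Such indices carry expected energy at most $\theta\|x\|^2$.

Every other lost index lies in a key that is not strong. Any two keys are nested or disjoint. Passing to maximal keys, we see that the union of all keys with $\|\beta_a\|>\|x_a\|/2$ carries energy at most $4\|\beta\|^2$. If instead $\lambda\in S$ lies in a key of class $\ell$ with $\|x_a\|^2<\kappa_\ell\tau$, then the $\ell$-cluster of $\lambda$ has energy below $\kappa_\ell\tau$. These clusters together carry at most $\tau\cost(S)\le k\tau$. Adding the three contributions proves the lemma.
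\end{IEEEproof}

\subsection{Estimating the Coefficients}
The right budget for a mode is unknown. Using the largest budget in every mode would let the errors of all time scales add up. We avoid this by using one estimation channel only to choose a few directions, and the other to measure along them.

Run Algorithm \ref{alg:search} for all powers of two $1\le k\le p|I|$, and let $U_k$ be the union of the lists with budgets up to $k$. The two estimation channels give vectors $x'$ and $x''$ with entries $\xi_\lambda X(\lambda)$. Let $V$ be the span of the restrictions of $x'$ to $U_1,\,U_2\setminus U_1,\,U_4\setminus U_2,\dots$. These are at most $\Lambda$ orthogonal vectors. The estimate $z$ is the orthogonal projection of $x''$ onto $V$. Only listed entries are ever computed.

\begin{lemma}\label{lem:estimate}
There is a constant $C_2$, depending only on $\theta$, $M$ and $R$, such that every fixed $S$ with $\cost(S)\le p|I|/2$ satisfies
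$$\E\|z-x\|^2\le\|x_{S^c}\|^2+2\theta\|x\|^2+9\E\|\beta\|^2+C_2\big(\cost(S)+\Lambda\big)\frac\nu p.$$
\end{lemma}
\begin{IEEEproof}
Choose a budget with $\cost(S)\le k\le2\cost(S)+1$. We have
$$\|z-x\|^2=\operatorname{dist}(x,V)^2+\|P_V(x''-x)\|^2.$$
By \eqref{split}, the error of either estimation channel at $\lambda$ is $b_\lambda+\xi_\lambda Z(\lambda)$. Since $x'_{U_k}\in V$, the first term is at most
$$\|x_{S^c}\|^2+\|x_{S\setminus\mathcal{L}_k}\|^2+2\|\beta\|^2+2\sum_{\lambda\in U_k}Z(\lambda)^2.$$
The set $U_k$ has $O(k/\theta)$ elements and is determined by the history of the first estimation channel, so Lemma \ref{lem:channel}(a) bounds the sum. The space $V$ is determined by the history of the second. Applying Lemma \ref{lem:channel}(b) to an orthonormal basis of $V$ bounds the expectation of the second term by $2\E\|\beta\|^2+4\Lambda(w/q_1)\nu$. Lemma \ref{lem:search} and \eqref{rate} finish the proof.
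\end{IEEEproof}

\subsection{Pruning to a Prescribed Load}

\begin{lemma}\label{lem:prune}
Let $g$ be a video, constant on blocks, given by its nonzero coefficients. For any $\rho>0$ we can find $S$ with
$$\load(S)\le4\rho,\qquad\|g-P_Sg\|^2\le3\sigma(g,\rho)^2,$$
using $O(\Lambda^3)$ operations per coefficient and $O(\Lambda^2)$ per mode.
\end{lemma}
\begin{IEEEproof}
First take one mode, with $m$ nonzero coefficients $g_\lambda$, and a budget $k>0$. Let $E_k$ be the least energy discarded by a set of cost at most $k$. We find a set of cost at most $2k$ that discards at most $3E_k$.

If the whole support costs at most $2k$, keep it. Otherwise $E_k>0$. For a price $\pi>0$, one upward pass through the nested clusters minimizes $\|g_{S^c}\|^2+\pi\cost(S)$ in $O(m\Lambda)$ operations: a cluster is dropped when its energy is below its price plus the optimal values of its subclusters. As $\pi$ grows, the cost of the minimizer cannot increase and its discarded energy cannot decrease.

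Considering the largest coefficient discarded by an optimal set shows that $g_\lambda^2\le E_k\le mg_\lambda^2$ for some $\lambda$. So one of the prices $2^ig_\lambda^2/k$, with $0\le i\le\lceil\log_2m\rceil$, lies in $[E_k/k,2E_k/k]$. At that price the minimum is at most $E_k+\pi k$, so the minimizer costs at most $2k$ and discards at most $3E_k$. Bisection finds the least listed price at which the cost is at most $2k$, and its minimizer discards no more.

Do this in every mode for the budgets $k=i\rho|I|/\Lambda$, $i=1,\dots,2\Lambda$. Then choose integers $i_I$ to minimize the total discarded energy subject to $\sum_{I\ni t}i_I\le2\Lambda$ for all $t$. The modes form a tree, so dynamic programming on the remaining capacity takes $O(\Lambda^2)$ operations per mode. The result has load at most $4\rho$. Rounding the costs of an optimal support of load $\rho$ up to these budgets gives a feasible choice, because each tick lies in at most $\Lambda$ modes. This proves the error bound.
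\end{IEEEproof}

\subsection{The Decoder and Its Guarantee}

\begin{algorithm}[H]
\caption{Decoding One Window}\label{alg:decode}
\begin{algorithmic}[1]
\State $\hat u\gets0$
\For{$n=L,\dots,1$}
\State Subtract the contribution of $\hat u$ from the samples of stage $n$.
\State Search and estimate in each mode. Let $z$ be the video with coefficients $z_I$.
\State Replace $\hat u$ by $\hat u+z$, pruned by Lemma \ref{lem:prune} with $\rho=c/n^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,C_0>0$, and a choice of $\theta,M,R$, with the following property. For every window of length $T\le T_0$, Algorithm \ref{alg:decode} uses $O(T\Lambda^4)$ operations and returns at most $T$ space-time Haar coefficients. For every video $u$ and noise $e$ on the window, fixed independently of the patterns,
\begin{equation}\label{main}
\E\|\hat u-u\|^2\le C\sum_{n=1}^L4^{-n}\,\sigma\!\Big(u,\frac c{n^2}\Big)^2+\|e\|^2+(NT_0)^{-10}\|u\|^2.
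\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Accuracy.} Take $c\le1/48$. Consider stage $n$, with $p=n^{-2}$ and residual $r$, and write $\sigma_n=\sigma(u,cp)$. Let $S$ be the union of a support attaining $\sigma_n$ and the support of the current estimate. It is determined by the earlier stages, and
$$\load(S)\le5cp,\qquad\|r-P_Sr\|\le\sigma_n.$$
In particular, Lemma \ref{lem:estimate} applies to each $S_I$.

Put $\mathcal{E}=\sum_I\|x_I-\Psi r_I\|^2$. Lemma \ref{lem:binary} gives $\E\mathcal{E}\le3\E\|r\|^2/M$. Moreover,
\begin{gather*}
\|z-r\|^2\le\sigma_n^2+2\mathcal{E}+2\sum_I\|z_I-x_I\|^2,\\
\sum_I\|(x_I)_{S_I^c}\|^2\le2\sigma_n^2+2\mathcal{E},\qquad
\sum_I\|x_I\|^2\le2\|r\|^2+2\mathcal{E}.
\end{gather*}
The load controls the interference of all time scales together. For $C_0$ large we have $cw/L^2\ge16\Lambda$, and so
$$\sum_I\big(\cost(S_I)+\Lambda\big)\nu_I=\sum_t\omega(t)\sum_{I\ni t}\frac{\cost(S_I)+\Lambda}{|I|}\le6cp\sum_t\omega(t).$$
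Sum Lemma \ref{lem:estimate} over the modes, take full expectations, and use \eqref{beta}. This gives
$$\E\|z-r\|^2\le167\sigma_n^2+\Big(\frac{30}M+8\theta+216C_2c\Big)\big(\E\|r\|^2+\|e\|^2\big).$$
Choose $M$ and $\theta$, then $R$, and then $c$, so that the first bracket is at most $1/60$. Choose $C_0$ last.

Let $g=\hat u+z$, so that $g-u=z-r$ and $\sigma(g,cp)\le\sigma_n+\|z-r\|$. After pruning, the error is at most $\sqrt3\,\sigma_n+(1+\sqrt3)\|z-r\|$. Its square is at most $6\sigma_n^2+15\|z-r\|^2$. The expected squared error $\mathcal{R}_n$ after stage $n$ therefore obeys
$$\mathcal{R}_n\le2511\,\sigma_n^2+\tfrac14\big(\mathcal{R}_{n+1}+\|e\|^2\big),\qquad\mathcal{R}_{L+1}=\|u\|^2.$$
Iterating gives \eqref{main}, since $4^{-L}=(NT_0)^{-10}$.

\emph{Running time.} For each channel, tabulate the Walsh transform of its samples on every aligned dyadic interval of sample numbers inside the window. The transform of an interval comes from those of its halves by sums and differences. So all tables together take $O(T\Lambda)$ operations. On such an interval, any $W_h$ is a tabulated Walsh function up to sign. Each half of a mode is a union of $O(\Lambda)$ such intervals. Hence one reading $X_I(a)$ takes $O(\Lambda)$ operations.

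The contribution of $\hat u$ to sample $s$ is
$$\sum_{I,\lambda}H_I(s)\,\xi_\lambda W_{h(a_\lambda)}(s)\,(A\hat u_I)_\lambda.$$
By Lemma \ref{lem:binary}(b), this sum has $O(pT)$ terms. We enter each term into $O(\Lambda)$ cells of an empty table and apply the transposed recursion. Apart from the table passes, subtraction from all $O(J)$ channels takes $O(pT\Lambda^2)$ operations.

A search with budget $k$ makes $O(\sum_\ell\ell^2B_\ell)=O(J^2+kJ)$ readings, by \eqref{kraft}. Since $p|I|\ge\Lambda^2$ for large $C_0$, all searches and estimates in mode $I$ take $O(p|I|\Lambda^2)$ operations and produce $O(p|I|)$ coefficients. As $\sum_I|I|\le T\Lambda$, the whole stage, including pruning, takes $O(pT\Lambda^4)$ operations. Finally, the shares $p$ sum to less than $2$.
\end{IEEEproof}

If $\sigma(u,\rho)\le A_0\rho^{-\alpha}$ for $\rho\le c$, the sum in \eqref{main} is $O_\alpha(A_0^2)$. One decoder thus matches every power law of approximation. For a general video and any $m\ge1$, the sum is at most $\sigma(u,c/m^2)^2+4^{-m}\|u\|^2$. The term $\|e\|^2$ equals the noise energy in a STOne preview held for the length of its window.

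\section{Applications}

\subsection{Removing Motion Aliasing}
A complete transform of an arbitrary image takes $N$ ticks, and motion during that time corrupts the whole picture. The next result replaces this exposure by one proportional to the amount of change. A \emph{change} is a pair consisting of a tick $t$ and a pixel at which $u_{t+1}$ differs from $u_t$.

\begin{corollary}
There is an absolute constant $C'$ such that the following holds. Cut a window of length $T\ge C'N\Lambda^2$ into equal runs of $D$ ticks. Suppose each run has at most $k\ge1$ changes, where $D\ge C'k\Lambda^5$. Let $u^D$ be the average of $u$ over each run. Then
$$\E\|\hat u-u\|^2\le C\|u-u^D\|^2+\|e\|^2+(NT_0)^{-10}\|u\|^2.$$
\end{corollary}
\begin{IEEEproof}
For large $C'$ we have $D\ge w$. The constant mode of $u^D$ costs $O(N)$ by Lemma \ref{lem:cost}(b). Its other nonzero modes have $|I|>D$, and there $u^D_I=u_I$ vanishes except at the pixels that change during $I$. There are at most $k|I|/D$ of these. Each meets at most $4J$ basis images, so it costs at most $16J^2$. The support of $u^D$ therefore has load $O(N/T+k\Lambda^3/D)$, which is at most $c/L^2$ for large $C'$. Apply Theorem \ref{thm:main}.
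\end{IEEEproof}

The video $u^D$ is what an ideal array of $N$ detectors with exposure $D$ would record. No frame was assumed to be sparse.

\subsection{Optimal Rates for Moving Scenes}
Fix $K\ge4$, and consider videos of $T$ ticks with values in $[-1,1]$, where $T$ is a power of two. The \emph{mean squared error} is $\E\|\hat u-u\|^2/(NT)$.

A video is a \emph{moving cartoon} if the following holds for each $j\le\min\{J,\log_2T\}$ and each dyadic time interval $I$ of length $2^{-j}T$: the oscillation of $u$ on $Q\times I$ is at most $K2^{-j}$ for all but $K2^j$ \emph{exceptional} squares $Q$ of level $j$. This describes piecewise smooth scenes whose edges have bounded length and speed.

A video has \emph{bounded 3DTV} if $\|\nabla u_t\|_1\le K\sqrt N$ for every $t$ and $\sum_t\|u_{t+1}-u_t\|_1\le KN$. Here $\nabla$ takes differences between adjacent pixels.

We use a theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX}: a function $f$ of bounded variation on the unit square has a $k$-term Haar approximation with squared $L^2$ error $O(|f|_{BV}^2/k)$.

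\begin{theorem}\label{thm:rates}
Let $T_0=T$, $w^2\le T\le N/8$ and $e=0$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:decode}, applied to consecutive windows of length about $\sqrt T$, has mean squared error $O_K(T^{-1/2})$ on every moving cartoon. With windows of length about $\sqrt{T\log N}$, it has mean squared error $O_K(\sqrt{\log N/T})$ on every video of bounded 3DTV.
\item[(b)] On each class, any decoder of any $T$ non-adaptive, possibly random, linear measurements of the video has worst-case mean squared error $\Omega(T^{-1/2})$.
\item[(c)] If the decoder in (b) is linear in the data, this error is $\Omega(T^{-1/3})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $T'$ be the window length, rounded up to a power of two. We bound $\sigma(u,c/n^2)$ for $n\le L$ using only the constant mode.

For a cartoon, fix a window and a level $j_1$ with $2^{j_1}\le T/T'$. For each $j\le j_1$ the window lies in one dyadic interval of length $2^{-j}T$, which determines the exceptional squares. Put $j_0=\lceil j_1/2\rceil$. Split every square of level below $j_0$, and then keep splitting exceptional squares of level below $j_1$.

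The split squares lie in two rooted trees. The first is the complete tree on the levels below $j_0$. The second consists of the other split squares and their ancestors, and has at most $2K2^{(j+j_1)/2}$ squares at level $j$. By Lemma \ref{lem:cost}(b), the total cost is at most $8J+O(K2^{j_1})$. On every leaf the oscillation is at most $K2^{-j_0}$, apart from leaves covering a fraction at most $K2^{-j_1}$ of the image. So the mean squared approximation error is $O_K(2^{-j_1})$.

Recall that $cT'/n^2\ge16\Lambda$. We may therefore take $2^{j_1}$ to be a small constant multiple of $T'/n^2$, which gives load at most $c/n^2$ and error $O_K(n^2/T')$. If this would require $j_1<0$, the zero approximation gives the same bound. Now apply \eqref{main} and sum over the windows.

For bounded 3DTV, replace $u$ by its average on each window. On one window, the squared error is at most $2T'$ times the sum of $\|u_{t+1}-u_t\|_1$ there. So the overall mean squared error is at most $2KT'/T$. Each average has spatial variation at most $K$ as a function on the unit square. Keeping $\lfloor cT'/(4Jn^2)\rfloor$ of its coefficients gives load at most $c/n^2$ and adds error $O_K(n^2J/T')$ by \cite{CDPX}. Apply \eqref{main} again.

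(b) For a power of two $m$, divide the video into $m^3$ equal boxes. Consider videos that are constant on each box, bounded by $1$, and zero outside one row of $m$ squares, the same row at all times. They belong to both classes. Indeed, exceptional squares lie in a single row when $2^j\le m$, and there are none when $2^j>m$. The normalized spatial and temporal variations are at most $4$ and $2$.

Take $2T\le m^2<8T$, fix the row, and let its $d=m^2$ values be independent and uniform on $[-1,1]$. Condition on the randomness of the method. After a rotation the values form a pair $(Y,Z)$ of vectors in $\reals^{d/2}$ such that the data depend only on $Y$. Every coordinate has variance $1/3$. Since a Gaussian maximizes the differential entropy $\mathsf h$ at a given variance,
$$\mathsf h(Z\mid Y)=d\ln2-\mathsf h(Y)\ge d\ln2-\tfrac d4\ln(2\pi\mathrm{e}/3)>0.$$
By the same principle, every estimate of $Z$ from $Y$ has expected squared error at least $d/(4\pi\mathrm{e})$. Each box is a fraction $m^{-3}$ of the video, so the mean squared error is $\Omega(1/m)=\Omega(T^{-1/2})$.

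(c) Take $2T\le m^3<16T$. Choose the row uniformly, and fill its boxes with independent signs. In the norm $\|\cdot\|/\sqrt{NT}$, this random video has covariance $m^{-4}$ times the identity on a space of dimension $m^3$. Given the randomness of the method, a linear decoder takes values in a subspace of dimension at most $T$. Its mean squared error is therefore at least $(m^3-T)m^{-4}\ge1/(2m)=\Omega(T^{-1/3})$.
\end{IEEEproof}

The measurements in (b) may be real-valued and may mix different times, and the decoder has unlimited computing power. For moving cartoons, then, binary mirrors, one measurement per tick and polylogarithmic work together cost only a constant factor in error.

\section{Conclusion}

A single-pixel stream can be decoded at polylogarithmic cost per measurement with an accuracy that no linear preview can reach. The sum-to-one structure makes Haar hashing binary, and Walsh carriers let the same measurements serve every time scale.

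The guarantee has limits. It holds in expectation for each fixed scene, and concerns throughput: the latency is at least one window. The output is a compressed video, from which a pixel can be read with $O(\Lambda^2)$ lookups. Our constants are far too large for a device, and we report no experiments. We also do not know whether the sum in \eqref{main} can be replaced by its first term alone.

\end{document}
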